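# Robust compliance versus multiple loads: a sharp square root gap in shape and topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether a shape of small worst-case compliance can be found by minimizing a weighted sum of compliances. The setting is isotropic linear elasticity in 2-d and 3-d, with a volume constraint. The loads range over a $k$-dimensional ellipsoid and act outside the optimizable region. For every material with nonzero Poisson ratio and every $k$, we construct a polyhedral working domain, with clamped, sliding and free boundaries, in which this strategy fails. Whatever the weights, and whatever the load cases in the span of the ellipsoid, every shape that minimizes the sum within relative accuracy $\varepsilon$ misses the robust optimum by a factor at least $c\min(\sqrt k,1/\varepsilon)$. We also prove that this order is sharp. In particular, $k+1$ equally weighted load cases, optimized within accuracy $k^{-1/2}$, never lose more than a factor $C\sqrt k$. The constants depend only on the material and on the space dimension. All measurable shapes are admissible, so microstructures do not remove the gap.

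**Keywords:** robust compliance, multiple loads, shape optimization, topology optimization, weighted sums, homogenization

## 1 Introduction

A structure that must withstand several loads is usually optimized in one of two ways. The first is to minimize a weighted sum of compliances [1], [8]. The expected compliance under a random load is a criterion of this type [2]. The second is to minimize the largest compliance over a set of loads [4], [6], [9], [13]. The first criterion is smooth and easier to handle, so one would like to know whether a good choice of load cases and weights can replace the second.

It can for convex models, such as trusses or sheets of variable thickness bounded away from zero. There the minimax theorem [16] provides a weighted sum which is minimized by the robust optimal design. For shapes made of material and void, de Gournay, Allaire and Jouve [9] compared the two approaches numerically. They obtained similar bridges but different chairs, and concluded that the robust criterion produces new designs. Such experiments leave open whether other weights, other load cases or a better optimizer would erase the difference. We show that in general they do not, and we determine how large the difference can be.

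Let $C_\Omega(\mathbf f)$ denote the compliance of a shape $\Omega$ under the load $\mathbf f$. Given a nominal load $\mathbf g_0$ and perturbations $\mathbf g_1,\dots,\mathbf g_k$, the robust compliance is

$$\mathcal J(\Omega)=\sup_{\tau\in\mathbb R^k,\ |\tau|\le1}C_\Omega\Big(\mathbf g_0+\sum_{j=1}^k\tau_j\mathbf g_j\Big).\tag{1}$$

This is the criterion of [9, Definition 2.1 and Remark 2.2] for a $k$-dimensional space of perturbations. We compare it with the multiple loads criteria

$$\mathcal T(\Omega)=\sum_l w_l\,C_\Omega(\mathbf f_l),\qquad w_l>0,\quad \mathbf f_l\in\operatorname{Span}(\mathbf g_0,\dots,\mathbf g_k).\tag{2}$$

The closest earlier results that we know of are not specific to elasticity. For a minimization problem with $p$ objectives, the minimizers of weighted sums approximate every solution within a factor $p$, and this is tight [3], [11]. The same reasoning, which here compares a trace with a largest eigenvalue, gives a loss of order $k$. In discrete experimental design, trace and extreme eigenvalue criteria are known to behave differently under rounding [14]. Nonconvex trade-off curves between compliance and volume have been observed numerically [7]. None of these results gives a lower bound for shapes, because a continuum can use microstructure to interpolate between competing designs.

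We prove that the correct order is $\sqrt k$. Microstructures improve the exponent from $1$ to $1/2$. If the Poisson ratio is not zero, no choice of the criterion (2) improves it further over the class of all working domains.

The idea of the example is the following. Each of $2k$ loaded parts can be attached to either arm of a common lever. A full bar uses material more efficiently than a partly filled one, so a typical part is attached to one arm only. The lever can then turn and drag these parts along, unless it is braced. For any prescribed sum (2), a random choice of arms nearly cancels the torque on the lever, and very little material is spent on bracing. The worst load is chosen after the shape, and it makes the torques add up.

The results are stated in Section 2.2. The upper bound is proved in Section 3. The example is built in Section 4 and analysed in Section 5. Two lemmas of a classical nature are proved in the Appendices.

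## 2 The multiple loads approximation

### 2.1 Setting of the problem

Let $d\in\{2,3\}$. The Hooke law is $A\xi=2\mu\xi+\lambda(\operatorname{tr}\xi)\mathrm{Id}$, with $\mu>0$ and $d\lambda+2\mu>0$. The Poisson ratio is nonzero exactly when $\lambda\ne0$. We write $e(u)$ for the symmetrized gradient of $u$.

**Definition 2.1** *A design problem with $k\ge1$ perturbations consists of the following data.*

◇ *A bounded connected Lipschitz open set $D\subset\mathbb R^d$.*

◇ *A closed subspace $V\subset H^1(D)^d$, which contains $H^1_0(D)^d$ and no nonzero rigid displacement. It encodes the supports.*

◇ *A nonempty open optimizable region $\omega\subset D$ and a volume bound $\bar v>0$.*

◇ *Loads $\mathbf g_0,\dots,\mathbf g_k\in V'$, not all zero, which vanish on $H^1_0(\omega)^d$. Their span is denoted by $\mathcal F$.*

*A shape is a measurable set $\Omega$ with $D\setminus\omega\subset\Omega\subset D$. It is admissible if $|\Omega\cap\omega|\le\bar v$.*

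The energy and the compliance are

$$W_\Omega(u)=\int_\Omega Ae(u):e(u)\,dx,\qquad C_\Omega(\mathbf f)=\sup_{u\in V}\big[2(\mathbf f,u)-W_\Omega(u)\big]\in[0,+\infty].$$

The loads of finite compliance form a subspace, on which $C_\Omega$ is a quadratic form. Let $\mathcal J^*$ be the infimum of (1) over admissible shapes. It is positive because $C_\Omega\ge C_D$. It is finite by Lemma 3.1 below.

**Definition 2.2** *A multiple loads criterion is a finite nonempty sum (2) with nonzero loads $\mathbf f_l\in\mathcal F$. For $\varepsilon\in[0,1]$, an admissible shape $\Omega$ is $\varepsilon$-optimal for $\mathcal T$ if $\mathcal T(\Omega)\le(1+\varepsilon)\inf\mathcal T$, where the infimum is over admissible shapes.*

The number of load cases is arbitrary. We do not assume that minimizers exist. A minimizer of a penalized criterion $\mathcal T(\Omega)+\eta|\Omega|$, with $\eta\ge0$ tuned so that $|\Omega\cap\omega|=\bar v$, is $0$-optimal.

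### 2.2 Statement of the result

**Theorem 2.3 (Upper bound)** *There is a constant $C=C(A,d)$ such that the following holds for every design problem with $k$ perturbations.*

*(a) For $\varepsilon\in[0,1]$, every $\varepsilon$-optimal shape for $\mathcal T_0(\Omega)=\sum_{j=0}^kC_\Omega(\mathbf g_j)$ satisfies*
$$\mathcal J(\Omega)\le C(\sqrt k+\varepsilon k)\,\mathcal J^*.$$

*(b) For $\varepsilon\in(0,1]$, every multiple loads criterion has an $\varepsilon$-optimal shape with $\mathcal J(\Omega)\le C\varepsilon^{-1}\mathcal J^*$.*

**Theorem 2.4 (Lower bound)** *Assume $\lambda\neq0$. There is a constant $c=c(A,d)>0$ and, for every $k\ge1$, a design problem with $k$ perturbations with the following property. For every multiple loads criterion and every $\varepsilon\in[0,1]$, every $\varepsilon$-optimal shape satisfies*

$$\mathcal J(\Omega)\ge c\,\min(\sqrt k,1/\varepsilon)\,\mathcal J^*.$$

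*In this problem $D$ is polyhedral, $V$ is defined by the vanishing of components of $u$ on parts of $\partial D$, $\mathbf g_0=0$, and $\mathbf g_1,\dots,\mathbf g_k$ are piecewise constant body forces.*

Using (a) for $\varepsilon\le k^{-1/2}$ and (b) otherwise, we see that the two bounds match at every accuracy.

**Corollary 2.5** *Assume $\lambda\ne0$ and $0<\varepsilon\le1$. For a design problem, let $G_\varepsilon$ be the infimum of $\mathcal J(\Omega)/\mathcal J^*$ over all shapes that are $\varepsilon$-optimal for some multiple loads criterion. The supremum of $G_\varepsilon$ over all problems with $k$ perturbations is of order $\min(\sqrt k,1/\varepsilon)$, up to factors depending only on $A$ and $d$.*

**Remark 2.6** The choice $\mathbf g_0=0$ in Theorem 2.4 is not essential. Taking $\mathbf g_0=\sum_{j\ge1}\tau_j\mathbf g_j$ with $|\tau|\le1$ leaves $\mathcal F$ unchanged and multiplies $\mathcal J$ by a factor between $1$ and $4$. Moreover, all comparison shapes in the proof are polyhedral, so the theorem also holds within the class of Lipschitz shapes. Non-optimizable parts and supports acting on a single component both occur in the examples of [9, Section 6].

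## 3 The upper bound

### 3.1 Mixing two shapes

For a positive function $a$ on $D$, let $C[a]$ be the compliance of the body $D$ with Hooke law $a(x)A$. The next lemma is a crude form of the attainability of bounds of Hashin–Shtrikman type [10]. We need it with true holes rather than a weak phase, and we prove it in Appendix A.

**Lemma 3.1** *There is $r=r(A,d)\ge1$ with the following property. Set*
$$\gamma(\theta)=\max\big(\theta/r,\ 1-r(1-\theta)\big).$$
*Let $\theta:D\to(0,1]$ be measurable, bounded away from zero and equal to $1$ outside $\omega$, with $\int_\omega\theta<\bar v$. Then for every $\eta>0$ there is an admissible shape $\Omega'$ such that $C_{\Omega'}\le(1+\eta)\,C[\gamma(\theta)]$ on $\mathcal F$.*

**Proposition 3.2** *Let $\Omega,\Omega^*$ be admissible, $0<t\le1/(2r)$ and $\eta>0$. There is an admissible shape $\Omega'$ such that, for all $\mathbf f,\mathbf f^*\in\mathcal F$,*

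$$C_{\Omega'}(\mathbf f+\mathbf f^*)\le(1+\eta)\Big[\frac{C_\Omega(\mathbf f)}{1-rt}+\frac{2r}{t}\,C_{\Omega^*}(\mathbf f^*)\Big].\tag{3}$$

**Proof** Let $\chi,\chi^*$ be the characteristic functions of $\Omega,\Omega^*$, and let $\theta_0=\min(1,\bar v/(2|\omega|))$. Set $\theta^*=(\chi^*+\theta_0)/2$ in $\omega$ and $\theta^*=1$ elsewhere. Lemma 3.1 applies to $\theta=(1-t)\chi+t\theta^*$.

Where $\chi=0$ we have $\gamma(\theta)\ge t\theta^*/r$. Where $\chi=1$ we have $\gamma(\theta)\ge1-rt+rt\theta^*$. Hence

$$\gamma(\theta)\ge(1-rt)\chi+\frac t{2r}\chi^*.$$

Insert this in the supremum defining $C[\gamma(\theta)](\mathbf f+\mathbf f^*)$, and bound the supremum of a sum by the sum of the suprema. □

### 3.2 Application to the robust compliance

**Proof of Theorem 2.3** Let $\Lambda(\Omega)$ be the supremum of $C_\Omega(\sum_{j=0}^kz_j\mathbf g_j)$ over unit vectors $z\in\mathbb R^{k+1}$. Then

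$$\Lambda\le\mathcal J\le2\Lambda.\tag{4}$$

The second inequality is clear. For the first one, write the load as $z_0\mathbf g_0+\sqrt{1-z_0^2}\,\mathbf g$, where $\mathbf g=\sum_{j\ge1}\tau_j\mathbf g_j$ and $|\tau|=1$. Its compliance is at most
$$C_\Omega(\mathbf g_0)+C_\Omega(\mathbf g)=\tfrac12\big[C_\Omega(\mathbf g_0+\mathbf g)+C_\Omega(\mathbf g_0-\mathbf g)\big]\le\mathcal J(\Omega).$$
Fix an admissible shape $\Omega^*$ with $\mathcal J(\Omega^*)\le2\mathcal J^*$.

(a) By (4), $\inf\mathcal T_0\le(k+1)\mathcal J^*$. Thus $T=\mathcal T_0(\Omega)\le2(k+1)\mathcal J^*$. The quadratic form $z\mapsto C_\Omega(\sum z_j\mathbf g_j)$ has trace $T$ and largest eigenvalue $\Lambda=\Lambda(\Omega)$.

Compute the trace $\mathcal T_0(\Omega')$ in an orthonormal eigenbasis of this form. Use (3) with $\mathbf f=0$ for a top eigenvector, and with $\mathbf f^*=0$ for the other ones. Letting $\eta\to0$, we get

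$$\frac T{1+\varepsilon}\le\inf\mathcal T_0\le\frac{T-\Lambda}{1-rt}+\frac{4r}t\mathcal J^*.$$

It follows that $\Lambda\le(rt+\varepsilon)T+4r\mathcal J^*/t$. Choose $t=1/(2r\sqrt k)$ and use (4).

(b) Start from an $(\varepsilon/8)$-optimal shape $\Omega$, and take $rt=\eta=\varepsilon/8$. With $\mathbf f^*=0$, (3) shows that $\Omega'$ is $\varepsilon$-optimal. With $\mathbf f=0$, it gives $\mathcal J(\Omega')\le64r^2\mathcal J^*/\varepsilon$. □

## 4 Construction of the example

From now on $\lambda\ne0$. Set $m_0=\lambda+2\mu>0$ and

$$\sigma_0=A(e_1\otimes e_1)=\operatorname{diag}(m_0,\lambda,\dots,\lambda).$$

The assumption on $\lambda$ is used only through the invertibility of $\sigma_0$.

### 4.1 A bar in a sleeve

Let $R=(0,\ell)\times\Sigma$, where $\Sigma$ is a $(d-1)$-dimensional cube of side $w\le\ell$. We call $u\in H^1(R)^d$ *sliding* if $u_2,\dots,u_d$ vanish on the lateral boundary of $R$. The next lemma says that a partly filled bar has less stiffness per unit volume than a full one, however its material is arranged.

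**Lemma 4.1** *There is $c_0=c_0(A,d)\in(0,1/2)$ such that the following holds.*

*(i) Let $S\subset R$ be measurable, $\theta=|S|/|R|$ and $\Delta\in\mathbb R$. There is a sliding field $u$, equal to $0$ on the left end and to $\Delta e_1$ on the right end, such that*
$$W_S(u)\le m_0\frac{|S|}{\ell^2}\big(1-c_0(1-\theta)\big)\Delta^2.$$

*(ii) If $u$ is sliding and the means of $u_1$ on the two ends differ by $\Delta$, then $W_R(u)\ge m_0|R|\Delta^2/\ell^2$.*

**Proof** (i) Cut $R$ into equal blocks of length between $w$ and $2w$. Consider a block $B$, and let $\theta_B=|S\cap B|/|B|$.

By Bogovskii's theorem [5], every $q\in L^2(B)$ with zero mean is the divergence of a field $z\in H^1_0(B)^d$ with $\|\nabla z\|_{L^2}\le C\|q\|_{L^2}$. By scaling, $C$ depends only on $d$ for these blocks. Take $q=\chi_S-\theta_B$ and set $\varphi_B=-t\sigma_0^{-1}z$. Then $\sigma_0:e(\varphi_B)=-tq$, so

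$$W_{S\cap B}(x_1e_1+\varphi_B)\le|B|\big[m_0\theta_B-(2t-C't^2)\,\theta_B(1-\theta_B)\big],$$

with $C'=C'(A,d)$. Choose $t=1/C'$. For a small enough $c_0$, the right hand side is at most $m_0|B|\,\phi(\theta_B)$, where
$$\phi(\theta)=\frac{\theta}{1+2c_0(1-\theta)}.$$

Multiply these fields by numbers $s_B$ with mean $\Delta/\ell$, and add translations along $e_1$ so that they fit together. This gives a sliding field with the required end values. Its energy is at most $m_0\sum_B|B|\phi(\theta_B)s_B^2$.

For the best choice of the $s_B$, this bound equals $m_0|R|(\Delta/\ell)^2$ times the harmonic mean of the $\phi(\theta_B)$. That mean is zero if one of them vanishes. Since $1/\phi$ is convex, the harmonic mean is at most $\phi(\theta)\le\theta(1-c_0(1-\theta))$.

(ii) The sliding condition gives $\int_R\sigma_0:e(u)=m_0|\Sigma|\Delta$. The Cauchy–Schwarz inequality for the energy gives $\big(\int_R\sigma_0:e(u)\big)^2\le m_0|R|\,W_R(u)$. □

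### 4.2 The set of loads

Let $n=2k$ and $M=600$. The loads will be indexed by a subspace of $\mathbb R^n$ of the kind introduced by Kashin [12]. The following version is proved in Appendix B.

**Lemma 4.2** *There is a subspace $E\subset\mathbb R^n$ of dimension $k$, with orthogonal projection $\Pi$, such that*

$$|p|\le\frac M{\sqrt n}\sum_i|p_i|\qquad\forall p\in E,\tag{5}$$

$$|\Pi z|\ge\frac2M|z|\qquad\forall z\in\{-1,0,1\}^n.\tag{6}$$

Property (5) forces every load to be spread over many coordinates. Property (6) says that every pattern of signs is excited by some load.

### 4.3 The working domain

Set $\beta=(32M)^2$ and $\alpha=1/\beta$. For $x\ge0$ define

$$\psi(x)=1+\frac{c_0}2\min\Big(\frac x{2\beta},1\Big),\qquad F(x)=x\,\psi(x).$$

The function $F$ is increasing and $2$-Lipschitz, and $x\le F(x)\le2x$. Since $\psi$ is nondecreasing and concave,

$$F(\zeta x)\ge\zeta F(x)\ \text{ for }\zeta\ge1,\qquad F(\zeta x)\ge\zeta^2F(x)\ \text{ for }0\le\zeta\le1.\tag{7}$$

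The domain consists of $n+1$ non-optimizable bodies, namely one lever and $n$ terminals, joined by thin optimizable bars. Each bar $b$ has a *capacity* $v_b$, a length $\ell_b$ and a height $\eta_b$.

**Definition 4.3 (The bars)** *Fix disjoint closed intervals of positive length $I_0<I_1<\dots<I_n$ in $(1,1+1/M)$.*

◇ *Let $1\le i\le n$ and $v\in\{1/n,2/n,\dots,n\}$. If $\alpha\le v\le\beta$, terminal $i$ has two* lever bars *of capacity $v$, at opposite heights. Otherwise it has one* ground bar *of capacity $v$. These bars have length $\psi(v)^{-1/2}$, and their heights are interior points of $I_i\cup(-I_i)$.*

◇ *There are two* braces, *of length $1$ and of capacities $\sqrt n$ and $n/2$. Their heights are interior points of $I_0$.*

◇ *All heights are distinct. The* arm *of a bar is $y_b=\eta_b$ for lever bars and braces, and $y_b=0$ for ground bars.*

◇ *Given a small $h>0$, the bar $b$ occupies $R_b=(\xi_b,\xi_b+\ell_b)\times\Sigma_b$. Here $\xi_b=1$ for ground bars and $\xi_b=0$ otherwise. The cube $\Sigma_b$ is centered at $x_2=\eta_b$ (and $x_3=0$ if $d=3$). Its side $w_b$ is determined by $|R_b|=hv_b$.*

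We describe the bodies in the plane. If $d=3$, each of them is multiplied by $(-1,1)$. They do not depend on $h$. The lever is

$$L=\big((-1,0)\times(-2,2)\big)\cup\big((-2,0)\times(0,1)\big).$$

Write $J_i$ for the interior of $I_i\cup(-I_i)$. The terminal $T_i$ is the union of the U-shaped band

$$\big((3,2i+3)\times J_i\big)\cup\big((2i+2,2i+3)\times\operatorname{conv}J_i\big)$$

and of one tooth $(\xi_b+\ell_b,4)\times(\eta_b-r_0,\eta_b+r_0)$ for each of its bars. We fix $r_0$ so small that the intervals $[\eta_b-r_0,\eta_b+r_0]$ are disjoint and lie in the corresponding $J_i$. The bands are nested and do not touch each other.

Let $D$ be the interior of the union of the closures of all bodies and bars. For small $h$ it is a connected Lipschitz polyhedron. A lever bar joins $L$ to its terminal. A ground bar touches only its terminal, and a brace touches only $L$.

The space $V$ is defined by three conditions:

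◇ $u=0$ on the unattached ends of the ground bars and of the braces;

◇ $u_2=\dots=u_d=0$ on $\partial D\cap\{x_1\ge0\}$;

◇ $u_1=0$ on the face of $L$ contained in $\{x_2=0\}$.

The only rigid motions of a terminal compatible with its own supports are the translations along $e_1$. Those of the lever are the multiples of the rotation $x_2e_1-x_1e_2$.

Finally, let $\omega=\bigcup_bR_b$ and $\bar v=hn$. For $p\in\mathbb R^n$, define the load $\mathbf f_p$ by

$$(\mathbf f_p,u)=\sqrt{m_0h}\,\sum_{i=1}^n\frac{p_i}{|T_i|}\int_{T_i}u_1\,dx.$$

We take $\mathbf g_0=0$. We let $\mathbf g_1,\dots,\mathbf g_k$ be the loads associated with an orthonormal basis of $E$. Thus $\mathcal J(\Omega)$ is the supremum of $C_\Omega(\mathbf f_p)$ over $p\in E$ with $|p|\le1$.

### 4.4 Reduction to finite dimension

For a shape $\Omega$, let $a_b=|\Omega\cap R_b|/h\in[0,v_b]$ be the *amount* of material in the bar $b$. The shape is admissible if and only if $\sum_ba_b\le n$. Set $\kappa_b=a_b$ for the braces, and

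$$\kappa_b=a_b\,\psi(v_b)\big(1-c_0(1-a_b/v_b)\big)$$

for the other bars. In all cases $\kappa_b\le2a_b$. Let $i(b)$ be the terminal of $b$. For a brace we put $i(b)=0$, with the convention $U_0=0$.

**Proposition 4.4** *If $h$ is small enough, depending on $n$, $A$ and the fixed geometry, the following holds.*

*(i) For every shape $\Omega$, every $U\in\mathbb R^n$ and every $s\in\mathbb R$, there is $u\in V$ such that $(\mathbf f_p,u)=p\cdot U$ for all $p$, and*

$$W_\Omega(u)^{1/2}\le\Big(\sum_b\kappa_b\,(U_{i(b)}-y_bs)^2\Big)^{1/2}+|s|.\tag{8}$$

*(ii) Let $\Omega$ consist of the bodies, one full bar $b_i$ of each terminal $i$, and one full brace of capacity $\rho$. Then, for all $p$,*

$$C_\Omega(\mathbf f_p)\le\sum_i\frac{p_i^2}{F(v_{b_i})}+\frac1\rho\Big(\sum_iy_{b_i}p_i\Big)^2+\frac{|p|^2}n.\tag{9}$$

**Proof** In this proof the implicit constants may depend on $n$. They do not depend on $h$ or on $\Omega$.

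(i) Take the field $U_ie_1$ on $T_i$ and the field $s(x_2e_1-x_1e_2)$ on $L$. In each bar, use Lemma 4.1(i) to join $y_bs\,e_1$ on the left end to $U_{i(b)}e_1$ on the right end. The sum of the energies is at most $m_0h\sum_b\kappa_b(U_{i(b)}-y_bs)^2$.

To match the trace of the rotation, add
$$s\,(x_2-\eta_b)\,(1-x_1/w_b)_+\,e_1$$
in each bar attached to $L$. These corrections are sliding. Their gradients are $O(|s|)$, and their supports have volume $O(h^{d/(d-1)})$. Their total energy is therefore at most $m_0hs^2$ for small $h$. The corrected field belongs to $V$. Dividing it by $\sqrt{m_0h}$ gives (8).

(ii) Let $u\in V$, and let $\mathcal E$ be its energy in the bodies. We apply Korn's inequality to each body, modulo its allowed rigid motions. Those motions are already determined by the conditions on boundary patches that do not depend on $h$. We obtain numbers $U_i$ and $s$ such that $u$ is within $O(\sqrt{\mathcal E})$, in $H^1$, of $U_ie_1$ on $T_i$ and of $s(x_2e_1-x_1e_2)$ on $L$.

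Since $d\le3$, the trace maps $H^1$ continuously into $L^4$. The ends of the bars have measure of order $h$. By Hölder's inequality, the difference $\Delta_b$ between the means of $u_1$ on the right and left ends of $b$ satisfies

$$\Delta_b=U_{i(b)}-y_bs+O(h^{-1/4}\sqrt{\mathcal E}).$$

Let $b_0$ be the full brace. Eliminating $U$ and $s$, we find

$$(\mathbf f_p,u)=\sqrt{m_0h}\,\Big[\sum_{i=1}^np_i\Delta_{b_i}-\frac{\Delta_{b_0}}{y_{b_0}}\sum_{i=1}^ny_{b_i}p_i\Big]+O\big(h^{1/4}|p|\sqrt{\mathcal E}\big).$$

On the other hand, Lemma 4.1(ii) gives

$$W_\Omega(u)\ge\mathcal E+m_0h\Big[\sum_{i=1}^nF(v_{b_i})\Delta_{b_i}^2+\rho\,\Delta_{b_0}^2\Big].$$

Since $y_{b_0}\ge1$, the Cauchy–Schwarz inequality yields (9) with $O(h^{1/2})|p|^2$ as its last term. This term is at most $|p|^2/n$ for small $h$. □

We fix such an $h$. The design problem is now defined.

## 5 The lower bound

### 5.1 Comparison shapes

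We first exhibit a robust shape. Fill one lever bar of capacity $1/2$ for each terminal, and fill the brace of capacity $n/2$. This shape is admissible, and (9) gives

$$\mathcal J^*\le2+2(1+1/M)^2+1/n\le5.\tag{10}$$

Now fix any multiple loads criterion. Absorbing the weights into the loads, write $\mathcal T(\Omega)=\sum_lC_\Omega(\mathbf f_{p^l})$ with $p^l\in E$. Set $P_i=\big(\sum_l(p_i^l)^2\big)^{1/2}$. After multiplying $\mathcal T$ by a constant, we may assume that $\sum_iP_i=n$. By (5) and Minkowski's inequality,

$$\sum_iP_i^2\le\frac{M^2}n\sum_l\Big(\sum_i|p^l_i|\Big)^2\le\frac{M^2}n\Big(\sum_iP_i\Big)^2=M^2n.\tag{11}$$

Let $C_0=12+4M^2$. We use the convention $0/0=0$.

**Proposition 5.1** *Assume $n\ge16$. For all $Y_i\ge0$ with $\sum_iY_i=n$,*

$$\inf\mathcal T\le\Big(1+\frac{C_0}{\sqrt n}\Big)\sum_i\frac{P_i^2}{F(Y_i)}.$$

**Proof** Let $t=2/\sqrt n\le1/2$. Let $v_i$ be the smallest positive multiple of $1/n$ that is at least $(1-t)Y_i$. Then $\sum_iv_i\le n-2\sqrt n+1\le n-\sqrt n$. We can therefore fill one bar of capacity $v_i$ for each terminal, together with the brace of capacity $\sqrt n$.

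Whenever $\alpha\le v_i\le\beta$, choose one of the two lever bars at random, independently and with equal probabilities. The arms $y_{b_i}$ are then independent, with mean zero. Take the expectation in (9), and use (7) and (11):

$$\inf\mathcal T\le\sum_i\frac{P_i^2}{F(v_i)}+\Big(\frac{(1+1/M)^2}{\sqrt n}+\frac1n\Big)\sum_iP_i^2\le\frac1{(1-t)^2}\sum_i\frac{P_i^2}{F(Y_i)}+2M^2\sqrt n.$$

To conclude, note that $(1-t)^{-2}\le1+6t$. Also $\sum_iP_i^2/F(Y_i)\ge n^2/\sum_iF(Y_i)\ge n/2$, by the Cauchy–Schwarz inequality. □

### 5.2 Restriction on the almost optimal shapes

Let $\Omega$ be $\varepsilon$-optimal for $\mathcal T$. Set

$$\varrho=\varepsilon+\frac{C_0}{\sqrt n},\qquad\delta=\frac{c_0\alpha}{8\beta},\qquad\varrho_0=\frac{\alpha\delta}{16M^2}.$$

In this subsection we assume that $\varrho\le\varrho_0$. In particular $n\ge C_0^2\ge16$.

Let $X_i$ and $K_i$ be the sums of $a_b$ and of $\kappa_b$ over the bars of terminal $i$. Take $s=0$ in (8) and optimize over $U$. This gives

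$$\mathcal T(\Omega)\ge\sum_i\frac{P_i^2}{K_i}.\tag{12}$$

Define the *defect* of a bar $b$ of terminal $i$ by

$$d_b=\psi(X_i)-\psi(a_b)+\frac{c_0}2\Big(1-\frac{a_b}{v_b}\Big)\ge0.$$

By concavity, $\psi(v_b)-\psi(a_b)\le\frac{c_0}2(1-a_b/v_b)$. Since $\psi\ge1$, it follows that $\kappa_b\le a_b(\psi(X_i)-d_b)$. Hence

$$K_i\le F(X_i)-\sum_{i(b)=i}a_bd_b.\tag{13}$$

Call a bar *wasteful* if it is a brace or if $d_b\ge\delta$.

**Proposition 5.2** *The total amount of material in the wasteful bars is at most $2\varrho n/\delta$.*

**Proof** Let $Z_i=F^{-1}(K_i)$. By (13), $Z_i\le X_i$. By (12), the $Z_i$ are not all zero. Set $\zeta=n/\sum_iZ_i\ge1$, and apply Proposition 5.1 to $Y=\zeta Z$. By (7) and (12),

$$\inf\mathcal T\le\Big(1+\frac{C_0}{\sqrt n}\Big)\frac{\mathcal T(\Omega)}\zeta.$$

Thus $\zeta\le(1+\varepsilon)(1+C_0/\sqrt n)$, which implies $n-\sum_iZ_i\le\varrho n$. We now use the volume constraint, then (13) and the Lipschitz bound on $F$:

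$$\varrho n\ge\sum_{\text{braces}}a_b+\sum_i(X_i-Z_i)\ge\sum_{\text{braces}}a_b+\frac12\sum_{i(b)\ge1}a_bd_b.$$

The claim follows, since $\delta\le1$. □

**Definition 5.3** *Terminal $i$ is* active *if it has a lever bar $b_i$ with $a_{b_i}>X_i/2$ and $a_{b_i}\ge\alpha/2$. Such a bar is unique. Terminal $i$ is* typical *if $2\alpha\le X_i\le\beta/2$.*

**Lemma 5.4** *The following bars are wasteful:*

*(1) every bar $b\ne b_i$ of an active terminal $i$;*

*(2) every lever bar of an inactive terminal;*

*(3) every ground bar of a typical terminal.*

**Proof** The slope of $\psi$ on $[0,2\beta]$ is $c_0/(4\beta)=2\delta/\alpha$. Note also that $d_b\ge c_0/4\ge\delta$ whenever $a_b\le v_b/2$.

(1) We have $X_i<2a_{b_i}\le2\beta$ and $X_i-a_b\ge a_{b_i}\ge\alpha/2$. So $\psi(X_i)-\psi(a_b)\ge\delta$.

(2) If $a_b<\alpha/2$, then $a_b\le v_b/2$. Otherwise $\alpha/2\le a_b\le\beta$, and $X_i\ge2a_b$ because the terminal is inactive. Then $d_b\ge\psi(2a_b)-\psi(a_b)\ge\delta$.

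(3) If $v_b>\beta$, then $a_b\le X_i\le v_b/2$. If $v_b<\alpha$, then $X_i-a_b\ge\alpha$ and $X_i\le2\beta$, so $d_b\ge2\delta$. □

**Proposition 5.5** *At least $n/(16M^2)$ terminals are active.*

**Proof** We first count the typical terminals. The indices with $P_i\ge1/2$ contribute at least $n/2$ to $\sum_iP_i$. By (11) and the Cauchy–Schwarz inequality, there are at least $n/(4M^2)$ of them.

Proposition 5.1 with $Y=P$ gives $\inf\mathcal T\le2n$, so $\mathcal T(\Omega)\le4n$. An index with $P_i\ge1/2$ and $X_i<2\alpha$ contributes at least $1/(16\alpha)$ to the sum in (12). There are thus at most $64\alpha n=n/(16M^2)$ such indices. By the volume constraint, at most $2n/\beta\le n/(16M^2)$ indices have $X_i>\beta/2$. Hence at least $n/(8M^2)$ terminals are typical.

By Lemma 5.4, all bars of a typical inactive terminal are wasteful. Together they hold an amount at least $2\alpha$. By Proposition 5.2, the number of such terminals is at most $\varrho n/(\alpha\delta)\le n/(16M^2)$. □

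### 5.3 Finding a bad load

**Proof of Theorem 2.4** Observe that $\min(\sqrt k,1/\varepsilon)\le(1+C_0)/\varrho$. If $\varrho>\varrho_0$, the conclusion follows from $\mathcal J(\Omega)\ge\mathcal J^*$, provided that $c\le\varrho_0/(1+C_0)$. Assume from now on that $\varrho\le\varrho_0$.

We turn the lever and let the active terminals follow it. That is, we take $s=1$, $U_i=y_{b_i}$ if $i$ is active, and $U_i=0$ otherwise. The elongation $U_{i(b)}-y_b$ vanishes for the bars $b_i$ and for the ground bars of inactive terminals. By Lemma 5.4, all remaining bars are wasteful. Their squared elongations are at most $4(1+1/M)^2\le5$.

Let $u$ be the field of Proposition 4.4(i). By Proposition 5.2, and since $\kappa_b\le2a_b$ and $\varrho n\ge1$,

$$W_\Omega(u)\le2\sum_b\kappa_b(U_{i(b)}-y_b)^2+2\le\frac{42\,\varrho n}\delta.$$

Let $z\in\{-1,0,1\}^n$ be the vector of signs of $U$. Then $|U-z|\le|z|/M$. By (6) and Proposition 5.5,

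$$|\Pi U|^2\ge\frac{|z|^2}{M^2}\ge\frac n{16M^4}.$$

Choose the load $p=\Pi U/|\Pi U|\in E$, for which $(\mathbf f_p,u)=|\Pi U|$. Testing the compliance with multiples of $u$ gives

$$\mathcal J(\Omega)\ge C_\Omega(\mathbf f_p)\ge\frac{|\Pi U|^2}{W_\Omega(u)}\ge\frac\delta{672\,M^4\varrho}.$$

Together with (10), this proves the theorem, because $\delta$, $M$, $C_0$ and $\varrho_0$ depend only on $A$ and $d$. □

## 6 Conclusion

The robust criterion of [9] cannot in general be replaced by a weighted sum of compliances of loads taken from the same space. For a fixed material with nonzero Poisson ratio, the largest possible loss is of order $\sqrt k$, and equal weights already achieve this order. In our example, once $k$ is large, a shape within a bounded factor of the robust optimum is suboptimal by a fixed percentage for every such sum.

The lower bound is asymptotic. Its constant is very small, and we have not tried to optimize it. The working domain depends on $k$ and uses sliding supports. We do not know whether the same order occurs in a fixed domain with only clamped and free boundaries, or when the Poisson ratio is zero. The theorem does not concern artificial load cases outside $\mathcal F$, nor methods that minimize a maximum over finitely many loads, as in [13].

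## 7 Appendices

### A: Proof of Lemma 3.1

The argument is the classical homogenization of perforated bodies [15], applied to two explicit cells.

**Periodic cells.** We claim that, for $r$ large enough, each $\theta\in(0,1)$ is the material fraction of a periodic perforation with the following properties.

◇ The holes are convex polytopes, at a positive distance from each other, and finite in number up to periodicity.

◇ For each symmetric matrix $\tau$ there is a bounded, periodic, symmetric, divergence-free field $\tau_\#$ with mean $\tau$, which vanishes in the holes and satisfies

$$\langle A^{-1}\tau_\#:\tau_\#\rangle\le\frac{A^{-1}\tau:\tau}{\gamma(\theta)}.\tag{14}$$

Here $\langle\cdot\rangle$ is the mean over a period. Let $\mathcal N$ be the set of the $d^2$ vectors $e_i$ and $e_i\pm e_j$, $i<j$. The matrices $a\otimes a$ with $a\in\mathcal N$ span the symmetric matrices. Each $a\in\mathcal N$ is orthogonal to some $\nu\in\mathcal N$. Hence $\tau=\sum_{\nu\in\mathcal N}\tau_\nu$, with $\tau_\nu$ symmetric, $\tau_\nu\nu=0$ and $|\tau_\nu|\le C|\tau|$.

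For the first cell, the material is the union of the slabs $S_\nu=\{y:\nu\cdot y\in[0,t]+\mathbb Z\}$. Choose $t$ so that this union has fraction $\theta$. Then $t\ge\theta/d^2$. The field $\tau_\#=t^{-1}\sum_\nu\chi_{S_\nu}\tau_\nu$ has mean energy at most $C\theta^{-1}A^{-1}\tau:\tau$.

For the second cell, assume $1-\theta<2^{-d}$ and remove one cube of volume $1-\theta$ per period. Let $\varphi$ be a smooth cut-off function, equal to $1$ near the unit cube and supported in the doubled cube. For orthonormal vectors $a,b$, set $q=\varphi(y)(b\cdot y)^2/2$. The field

$$\partial_b^2q\ a\otimes a-\partial_a\partial_bq\,(a\otimes b+b\otimes a)+\partial_a^2q\ b\otimes b$$

is divergence-free, has zero integral, and equals $a\otimes a$ on the unit cube. By linear combination we obtain such a field equal to $\tau$ on the cube. Rescale it to the hole, repeat it periodically, and subtract it from $\tau$. The resulting field $\tau_\#$ has mean energy at most $(1+C(1-\theta))A^{-1}\tau:\tau$.

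Take $r>\max(C,2^d)$. The first cell gives (14) when $\gamma(\theta)=\theta/r$, and the second one gives it otherwise.

**Reduction to piecewise constant densities.** Replace $\theta$ by its averages on the dyadic cubes of generation $j$ contained in $\omega$, and by $1$ elsewhere. These functions are uniformly bounded away from zero, and they converge almost everywhere to $\theta$. Their integrals and the forms $C[\gamma(\cdot)]$ on $\mathcal F$ converge as well. We may therefore assume that $\theta$ is of this type.

**Passage to the limit.** Surround the holes of each periodic perforation by disjoint Lipschitz collars, in a periodic way. In each dyadic cube where $\theta<1$, scale the corresponding perforation by $1/N$, and remove the holes whose collars lie in the cube. The resulting shapes $\Omega_N$ satisfy $|\Omega_N\cap\omega|\to\int_\omega\theta$. They are thus admissible for large $N$.

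Korn's inequality in a collar, followed by Sobolev extension, lets us modify any $u\in V$ inside the holes so that $W_D(u)\le C\,W_{\Omega_N}(u)$. By scaling, $C$ is independent of $N$. The modification changes neither $W_{\Omega_N}(u)$ nor $(\mathbf f,u)$ for $\mathbf f\in\mathcal F$. We can therefore choose maximizers $u_N$ for $C_{\Omega_N}(\mathbf f)$, up to an error $1/N$, that are bounded in $V$. Pass to a subsequence that realizes the upper limit of the compliances and converges weakly to some $u$.

Let $Q$ be a subcube of one of the perforated cubes, and let $\varphi\in C_c^\infty(Q)$ with $0\le\varphi\le1$. Since $\tau_\#$ vanishes in the holes,

$$W_{\Omega_N\cap Q}(u_N)\ge\int_Q\varphi\,\big[2\tau_\#(Nx):e(u_N)-(A^{-1}\tau_\#:\tau_\#)(Nx)\big]\,dx.$$

Integrate the first term by parts, and use the strong $L^2$ convergence of $u_N$. By (14), the limit of the right hand side is at least

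$$\int_Q\varphi\,\big[2\tau:e(u)-\gamma(\theta)^{-1}A^{-1}\tau:\tau\big]\,dx.$$

Let $\varphi$ increase to $1$, optimize in $\tau$, and sum over finer and finer partitions into subcubes. On the rest of $D$, use weak lower semicontinuity. We obtain

$$\liminf W_{\Omega_N}(u_N)\ge\int_D\gamma(\theta)Ae(u):e(u)\,dx.$$

Hence $\limsup C_{\Omega_N}(\mathbf f)\le C[\gamma(\theta)](\mathbf f)$ for each $\mathbf f\in\mathcal F$. The $C_{\Omega_N}$ are bounded quadratic forms on a finite-dimensional space, so this bound is uniform on its unit sphere. Since $C[\gamma(\theta)]$ is positive definite, $\Omega'=\Omega_N$ has the required property for large $N$. □

### B: Proof of Lemma 4.2

We use the standard random subspace argument. Let $s=2/M=1/300$. Let $\mathcal Z$ be the set of nonzero $z\in\mathbb Z^n$ with $\sum_i|z_i|\le n$. It has at most $2^n\binom{2n}n\le64^k$ elements.

Choose $E$ uniformly at random among the subspaces of dimension $k$. For a fixed $z\ne0$, the ratio $|\Pi z|^2/|z|^2$ has the law of $Y/(Y+Y')$, where $Y,Y'$ are independent chi-square variables with $k$ degrees of freedom. With $2t=(1-2s^2)/(2s^2(1-s^2))$, Markov's inequality gives

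$$\mathbb P\big(|\Pi z|\le s|z|\big)\le\mathbb E\,e^{t(s^2Y'-(1-s^2)Y)}=\big(4s^2(1-s^2)\big)^{k/2}\le(2s)^k.$$

The same bound holds for $\mathrm{Id}-\Pi$. Since $2(128s)^k<1$, there is a subspace $E$ such that

$$|\Pi z|\ge s|z|\quad\text{and}\quad|z-\Pi z|\ge s|z|\qquad\forall z\in\mathcal Z.$$

This contains (6).

To prove (5), let $p\in E$ with $\sum_i|p_i|=n$. Round its coordinates towards zero to obtain $z\in\mathcal Z\cup\{0\}$, with $|z-p|\le\sqrt n$. Then
$$s|z|\le|z-\Pi z|\le|z-p|\le\sqrt n.$$
Hence $|p|\le(1+1/s)\sqrt n\le M\sqrt n$, and (5) follows by homogeneity. □
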